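# The attainable stationarity accuracy in lower-$C^1$ multiobjective optimization with inexact values and subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inexact bundle methods for constrained multiobjective problems with lower-$C^1$ data aim at a stationarity residual proportional to the subgradient error $\theta$. We determine when function values with error $\sigma$ allow a smaller residual. The data are Lipschitz on $\mathbb R^n$ and have a known concave lower-$C^1$ modulus $\omega$. The errors are arbitrary fixed functions of the query point, with known bounds. The task is to find a feasible point that is no worse than the starting point and lies near an approximately Pareto stationary point.

For every modulus and polynomially bounded problem parameters, we find the best residual attainable with polynomially many oracle calls, up to a factor $O(\log n)$, for both randomized and deterministic methods. For $\omega(r)=\rho r^\alpha$ and a large Lipschitz constant, these residuals are
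$$\min\{\theta,\,n^{\alpha/(1+\alpha)}\gamma_0\}\quad\text{and}\quad\min\{\theta,\,n^{\max\{1/2,\,2\alpha/(1+\alpha)\}}\gamma_0\},\qquad \gamma_0=(\rho\sigma^\alpha)^{1/(1+\alpha)}.$$
For a logarithmic modulus and a fixed residual well below $\theta$, randomized methods tolerate value errors of order $n^{-1/2}$. Deterministic methods then need $\exp(bn^{1/3})$ calls even when $\sigma=\exp(-bn^{1/3})$, for some $b>0$.

**Keywords:** multiobjective nonsmooth optimization; lower-$C^1$ function; inexact oracle; local convexification; oracle complexity

**Mathematics Subject Classification:** 49J52, 90C26, 90C29, 90C60

## List of symbols

| Symbol | Meaning |
|---|---|
| $\lvert\cdot\rvert$, $\mathbb B$ | Euclidean norm and closed unit ball |
| $\partial f$ | Clarke subdifferential |
| $\sigma$, $\theta$ | bounds on value errors and subgradient errors |
| $L$, $\Delta$ | Lipschitz constant and initial gap |
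| $\omega$, $\psi$ | lower-$C^1$ modulus and $\psi(\gamma)=\gamma\,\omega^{-1}(\gamma)$ |
| $H$ | improvement function |
| poly | a polynomial with absolute degree and coefficients |

## 1. Introduction

In many multiobjective models the functions are nonsmooth, nonconvex and evaluated by a simulation or an inner optimization. Their values and subgradients then carry errors that do not vanish during the run. The basic question is how accurately such a problem can be solved.

The redistributed bundle method [2] handles nonconvexity by adding a quadratic term to the function before modeling it. Inexact nonconvex bundle methods were analyzed in [3, 4]. Li [1] combines this approach with the multiobjective improvement function (see [5]). Under boundedness assumptions on the run, [1] states an approximate stationarity condition with residual $2\theta$. Guarantees for subgradient and gradient sampling methods with errors appear in [6, 7]. These results concern particular methods, and they do not say whether a different use of the same information could do much better.

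Sharp limits are known for one convex function given by inexact values. Belloni et al. [8] reach accuracy $\varepsilon$ with errors $\varepsilon/n$ by a randomized method. Singer and Vondrák [9] proved lower bounds, and Risteski and Li [10], the closest earlier work, found the randomized threshold up to logarithmic factors. Further convex classes are treated in [11].

For nonconvex functions, the complexity results closest to ours assume exact information. The deterministic complexity of weakly convex optimization is found in [12]. For general Lipschitz functions, approaching a stationary point is intractable [13], and deterministic methods need exponentially many calls even for Goldstein stationarity [14, 15].

In this paper we answer the accuracy question for lower-$C^1$ problems with any given concave modulus, any number of objectives, and both kinds of error. Theorem 4.1 gives the algorithms and Theorem 4.2 the lower bounds. The table shows the case $\omega(r)=\rho r^\alpha$, $0<\alpha\le1$, with $L\ge n^{3/2}\gamma_0$. It holds up to a factor $O(\log n)$ under the parameter restrictions of Corollary 4.1.

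| Methods with polynomially many calls | Best residual |
|---|---|
| randomized | $\min\{\theta,\ n^{\alpha/(1+\alpha)}\gamma_0\}$ |
| deterministic, $\alpha\le 1/3$ | $\min\{\theta,\ n^{1/2}\gamma_0\}$ |
| deterministic, $\alpha\ge 1/3$ | $\min\{\theta,\ n^{2\alpha/(1+\alpha)}\gamma_0\}$ |

Three features of the result stand out.

- Up to the stated factors, the two kinds of information together give no better residual than the better one alone.
- To reach residual $\gamma$, a randomized method depends on the modulus only through $\omega^{-1}(\gamma)$. A deterministic method also depends on the finer scale $\omega^{-1}(\gamma/\sqrt n)$. This can make the gap between the tolerable errors superpolynomial.
- The lower bounds hold even if the output may be at a distance of order $\Delta/\gamma$ from a stationary point. Beyond the distance $\Delta/\gamma$ the task is trivial.

Convexifying and then calling a convex solver does not give these exponents. When $\alpha<1$, no quadratic term need make the functions convex. A coefficient $\eta\approx\gamma_0^2/\sigma$ makes them convex up to $\sigma$. Solving the resulting proximal problem to accuracy $n\sigma$ then gives the residual $\sqrt{\eta n\sigma}\approx\sqrt n\,\gamma_0$ for every $\alpha$.

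Our randomized method instead samples from a Gibbs measure of the convexified function and uses the mean as a cut. Such measures appear in proximal sampling [16] and local-entropy methods [17]. Sampling under bounded perturbations goes back to [18, 8].

Our deterministic method builds cuts from values, as in [19, 20], and uses them in the method of inscribed ellipsoids [21]. As in [22], it differentiates where second differences are small. It finds such points by local ascent, and its directions limit the amplification of nonconvexity to $\sqrt n$. The lower bounds combine the hidden direction of [9, 10] with a hidden channel in the spirit of [13].

Section 2 fixes the problem class and the tools. Section 3 constructs the cuts and the algorithm. Section 4 proves the upper and lower bounds, and Section 5 concludes.

## 2. Preliminaries

We study
$$\min\ \{f_1(x),\dots,f_h(x)\}\quad\text{s.t.}\quad x\in S=\{x\in\mathbb R^n: c(x)\le0\}.\tag{2.1}$$
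A *modulus* is a continuous, concave, strictly increasing, unbounded function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Two assumptions hold throughout.

**(A1)** Each $f\in\{f_1,\dots,f_h,c\}$ is $L$-Lipschitz on $\mathbb R^n$, and
$$f(y)\ge f(x)+\langle g,y-x\rangle-\omega(|y-x|)\,|y-x|\qquad\text{for all }x,y\text{ and }g\in\partial f(x).\tag{2.2}$$

**(A2)** A point $x^0\in S$ is given, and $f_1(x^0)-\inf_Sf_1\le\Delta$.

Inequality (2.2) is the uniform version of the lower-$C^1$ property [23]. Linear moduli give weakly convex functions, and $\omega(r)=\rho r^\alpha$ gives lower-$C^{1,\alpha}$ functions [24]. The inequality is preserved by finite maxima. It also holds for the maximum of a compact, continuously parametrized family of $C^1$ functions whose gradients have modulus of continuity $\omega$. For such a maximum, $\partial f(x)$ is the convex hull of the active gradients.

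Put $\psi(\gamma)=\gamma\,\omega^{-1}(\gamma)$. Since $\omega^{-1}$ is convex,
$$\psi(t\gamma)\ge t^2\psi(\gamma)\qquad(t\ge1).\tag{2.3}$$

We use four classical facts.

**(T1)** (John's theorem [25].) Let $\mathbb B$ be the ellipsoid of largest volume in a convex body $Q$. There are $O(n^2)$ unit vectors $u_j$ and weights $\lambda_j>0$ such that $\langle u_j,\cdot\rangle\le1$ on $Q$, $\sum\lambda_ju_j=0$ and $\sum\lambda_ju_ju_j^T=I$. In particular $\sum\lambda_j=n$.

**(T2)** [26] Let $\pi$ be a probability measure whose negative log-density is $a$-strongly convex. Its covariance matrix has trace at most $n/a$. Moreover $W_2(\pi',\pi)^2\le2\,\mathrm{KL}(\pi'\|\pi)/a$ for all $\pi'$, where $W_2$ is the Wasserstein distance.

**(T3)** [27] Let $\pi$ be log-concave on a convex body $\Omega$, and let $S_1,S_2,S_3$ be a measurable partition of $\Omega$. Then
$$\pi(S_3)\ge\frac{2\,\mathrm{dist}(S_1,S_2)}{\mathrm{diam}\,\Omega}\min\{\pi(S_1),\pi(S_2)\}.$$
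Also, suppose a lazy reversible Markov chain has conductance $\Phi$ and initial density at most $M_0$ relative to its stationary law. After $t$ steps it is within $\sqrt{M_0}(1-\Phi^2/2)^t$ of that law in total variation.

**(T4)** [25] If $w$ is uniform on the unit sphere, then $\mathbb P(|\langle w,x\rangle|>\kappa|x|)\le2e^{-n\kappa^2/2}$ for every $x$.

## 3. Model construction and algorithms

### 3.1. Improvement function and available information

The improvement function is
$$H(y,x)=\max\{f_1(y)-f_1(x),\dots,f_h(y)-f_h(x),\,c(y)\}.$$
Thus $H(y,x)\le0$ says that $y$ is feasible and no worse than $x$ in every objective.

An oracle call at $x$ returns, for each $f\in\{f_1,\dots,f_h,c\}$, a number $\tilde f(x)$ and a vector $\tilde g_f(x)$ with
$$|\tilde f(x)-f(x)|\le\sigma,\qquad \mathrm{dist}(\tilde g_f(x),\partial f(x))\le\theta .\tag{3.1}$$
Here $\sigma,\theta>0$. The answers are Borel functions of $x$, fixed before the run and otherwise arbitrary. An algorithm knows $L,\omega,\Delta,\sigma,\theta$ and may call the oracle anywhere. Only oracle calls are counted.

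**Definition 3.1.** A point $\bar x$ is a *$(\gamma,\delta)$-solution* if $H(\bar x,x^0)\le0$ and there is a point $y$ with $|y-\bar x|\le\delta$, $H(y,\bar x)\le0$ and
$$\mathrm{dist}\big(0,\ \mathrm{conv}(\partial f_1(y)\cup\dots\cup\partial f_h(y)\cup G(y))\big)\le\gamma .$$
Here $G(y)=\partial c(y)$ if $c(y)\ge-\gamma\delta-2\sigma$, and $G(y)=\emptyset$ otherwise. We call $\gamma$ the *residual*.

**Lemma 3.1.** *Let $F$ be a maximum of finitely many Lipschitz functions, with $F(\bar x)=0$ and $F>-\gamma\delta$ on the sphere of radius $\delta$ about $\bar x$. Then there is a point $y$ with $|y-\bar x|<\delta$ and $F(y)\le0$ at which a convex combination of subgradients of the active functions has norm at most $\gamma$.*

*Proof.* The function $F+\gamma|\cdot-\bar x|$ vanishes at $\bar x$ and is positive on the sphere. Its minimum over the ball is therefore attained at an interior point $y$, and $F(y)\le0$. Apply Clarke's sum and maximum rules at $y$. □

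Since $H(\cdot,x^0)\ge-\Delta$, the starting point is a $(\gamma,\delta)$-solution whenever $\delta>\Delta/\gamma$. It is also one whenever $\gamma\ge L$.

We now define the thresholds. For an integer $1\le m\le n$, put
$$D_m(\gamma)=\min\{m,\ \sqrt m\,L/\gamma\}.$$
For $j=0,1,2$, let $\gamma_j$ be the unique positive root of $\psi(\gamma)=\sigma D_m(\gamma)^j$. Define
$$\Gamma^{\rm ran}_m=\gamma_1,\qquad\Gamma^{\rm det}_m=\max\{\gamma_2,\ \sqrt m\,\gamma_0\}.\tag{3.2}$$
The parameter $m$ will correspond to a budget of $e^{\Theta(n/m)}$ calls, up to polynomial factors.

To *pass to the units $(\gamma,R)$* means to replace each function $f$ by $f(R\,\cdot)/(\gamma R)$. This divides lengths by $R$, slopes by $\gamma$ and values by $\gamma R$. The modulus becomes $\omega(R\,\cdot)/\gamma$, and $\psi$ becomes $\psi(\gamma\,\cdot)/(\gamma R)$.

In the rest of this section we use units in which $\omega(1)\le1\le L$. We write $k=n/m$ and $D=D_m(1)\ge\sqrt m$. By concavity,
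$$r\,\omega(r)\le\max\{r,r^2\}.\tag{3.3}$$
We translate the stability center $\hat x$ to the origin and put $F=H(\cdot,\hat x)$. Then $F$ satisfies (A1). The same maximum formed from inexact values is denoted by $\tilde F$, so $|\tilde F-F|\le2\sigma$. A point is *improving* if $\tilde F\le-3$ there.

### 3.2. Randomized cuts

Assume $\sigma D\le1$. Choose the convexification parameter $\eta=8D$ and the temperature $T=1/(kD)$. For a function $U$, let $\pi_x^U$ be the probability measure with density proportional to
$$\exp\Big(-\frac{U(y)+\frac\eta2|y-x|^2}{T}\Big).$$

**Lemma 3.2.** *Let $Y\sim\pi_x^F$, $\tilde Y\sim\pi_x^{\tilde F}$ and $g=\eta(x-\tilde Y)$. Then*
$$\mathbb E|Y-x|^2\le10L^2,\qquad \mathbb E|g|^2\le M^2:=(L+26)^2+289m,$$
*and*
$$F(z)\ge\mathbb EF(Y)+\langle\mathbb Eg,z-x\rangle-73\qquad\text{whenever }|z-x|\le2.\tag{3.4}$$

*Proof.* Define
$$U(y)=\sup_{v\in\mathbb R^n,\ p\in\partial F(v)}\Big\{F(v)+\langle p,y-v\rangle-\frac\eta4|y-v|^2\Big\}.$$
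The function $U+\frac\eta4|\cdot|^2$ is convex, so (T2) applies to $\pi_x^U$ with $a=\eta/(2T)$. By (2.2), (3.3) and $\eta\ge8$,
$$0\le U-F\le\sup_{r\ge0}\Big(r-\frac{\eta r^2}8\Big)=\frac{kT}4 .$$
Also $|\tilde F-F|\le2kT$. Hence $\pi_x^F$ and $\pi_x^{\tilde F}$ have densities at most $e^{5k}$ relative to $\pi_x^U$.

By (T2), each of them is within distance $\sqrt{10k/a}\le13/\eta$ of $\pi_x^U$ in $W_2$. The covariance of $\pi_x^U$ has trace at most $n/a=16m/\eta^2$. Writing $\bar y=\mathbb EY$, we obtain
$$|\mathbb E\tilde Y-\bar y|\le\frac{26}\eta,\qquad \mathbb E|Y-\bar y|^2,\ \ \mathbb E|\tilde Y-\mathbb E\tilde Y|^2\le\frac{289m}{\eta^2}\le9.\tag{3.5}$$

Since $F$ is Lipschitz and the density has Gaussian tails, integration by parts gives
$$p:=\mathbb E\nabla F(Y)=\eta(x-\bar y),\qquad \mathbb E\langle\nabla F(Y),Y-\bar y\rangle=nT-\eta\,\mathbb E|Y-\bar y|^2 .$$
Thus $|p|\le L$ and $|\mathbb Eg-p|\le26$. With (3.5), this proves the two moment bounds.

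The quantity $\mathbb E\langle\nabla F(Y),Y-\bar y\rangle$ is at most $nT=m/D$. By (3.5) and the Cauchy–Schwarz inequality, it is also at most $17L\sqrt m/(8D)$. Since $D$ equals $m$ or $L\sqrt m$, it is at most $3$.

Now average (2.2) over the base point $Y$, using $r\omega(r)\le1+r^2$:
$$F(z)\ge\mathbb EF(Y)+\langle p,z-\bar y\rangle-4-\mathbb E|z-Y|^2 .$$
Here $\langle p,z-\bar y\rangle=\langle p,z-x\rangle+|p|^2/\eta$ and $\mathbb E|z-Y|^2\le8+2|p|^2/\eta^2+9$. Therefore $F(z)\ge\mathbb EF(Y)+\langle p,z-x\rangle-21$. Replacing $p$ by $\mathbb Eg$ costs at most $52$. □

**Lemma 3.3.** *For $0<\zeta<1$, one can sample from $\pi_x^{\tilde F}$ within total variation $\zeta$ using $e^{O(k)}\mathrm{poly}(n,L,1/\zeta)$ values of $\tilde F$.*

*Proof.* Let $d=M/\sqrt\zeta\ge2$ and $\Omega=x+d\,\mathbb B$. By Lemma 3.2 and Markov's inequality, the complement of $\Omega$ has mass at most $\zeta/64$. Let $\pi$ be $\pi_x^{\tilde F}$ conditioned on $\Omega$. On $\Omega$, the function $(F+\frac\eta2|\cdot-x|^2)/T$ is $\Lambda$-Lipschitz, where $\Lambda=(L+\eta d)/T\ge1$.

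Run the lazy Metropolis chain for $\pi$ with proposal $y+sZ$, where $Z$ is standard normal and $s=1/(200n\Lambda)$. Start from the uniform law on $\Omega$, whose density relative to $\pi$ is at most $\exp(2d\Lambda+4k)$.

Let $y,y'\in\Omega$ with $|y-y'|\le s/10$. Their proposal laws differ by at most $1/20$ in total variation. The point $y$ lies on the boundary of a unit ball contained in $\Omega$; let $u$ be the inner unit normal there. With probability at least $0.39$, both $\langle Z,u\rangle\ge1/4$ and $|Z|^2\le100n$ hold.

On this event the proposal lies in $\Omega$, within $1/\Lambda$ of both $y$ and $y'$. It is then accepted from either point with probability at least $e^{-4k-1}$. The two transition laws therefore share mass at least $a_0=e^{-4k-1}/8$.

Given $E\subset\Omega$, let $S_1$ be the set of points of $E$ that leave $E$ with probability less than $a_0/2$. Define $S_2$ in the same way for $\Omega\setminus E$, and let $S_3$ be the remainder. Then $\mathrm{dist}(S_1,S_2)\ge s/10$. By reversibility, the stationary flow out of $E$ is at least $a_0\pi(S_3)/4$.

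Either $S_3$, or each of $S_1$ and $S_2$, has mass at least $\frac12\min\{\pi(E),1-\pi(E)\}$. By comparison with $\pi_x^U$, the isoperimetric inequality in (T3) holds for $\pi$ with an extra factor $e^{-5k}$. Thus the conductance is at least $e^{-O(k)}s/d$. The mixing bound in (T3) completes the proof. □

### 3.3. Deterministic cuts

We first record two consequences of John's theorem. In (i), the bound on the Euclidean length of the directions is what controls the effect of nonconvexity.

**Lemma 3.4.** *Let $Q\subset2\mathbb B$ be a convex body whose ellipsoid of largest volume is $x+B\mathbb B$, with $B$ symmetric and positive definite.*

*(i) There is a symmetric set $V$ of $O(n^2)$ vectors such that $|B^{-1}v|\le1$ and $|v|\le1/\sqrt n$ for $v\in V$, and $Q-x\subset5n\,\mathrm{conv}\,V$.*

*(ii) If $a\ne0$, every ellipsoid in $Q\cap\{z:\langle a,z-x\rangle\le|Ba|/4\}$ has volume at most $e^{-1/(64n)}\mathrm{vol}(B\mathbb B)$.*

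*Proof.* Apply (T1) to $B^{-1}(Q-x)$.

(i) Let $e_i$ be orthonormal eigenvectors of $B$ for the eigenvalues above $1/\sqrt n$, and let $P$ be the orthogonal projection onto their span. Let $V$ consist of the vectors $\pm B(I-P)u_j$ and $\pm e_i/\sqrt n$. Both norm bounds hold.

For $z\in Q$ and $w=B^{-1}(z-x)$, we have
$$w=-\sum\lambda_j(1-\langle u_j,w\rangle)u_j .$$
The numbers $\lambda_j(1-\langle u_j,w\rangle)$ are nonnegative and sum to $n$. Thus $(I-P)(z-x)\in n\,\mathrm{conv}\,V$. Since $|P(z-x)|\le4$, we also have $P(z-x)\in4n\,\mathrm{conv}\,V$.

(ii) After an affine change of variables, $x=0$, $B=I$ and $|a|=1$. Write the ellipsoid as $x'+B'\mathbb B$, with $B'$ symmetric and positive definite. Then $\langle u_j,x'\rangle+|B'u_j|\le1$.

For $|e|<1$ and $t=\sqrt{1-|e|^2}$, we have $|tu_j+e|\le1+t\langle u_j,e\rangle$. Multiply the preceding constraints by $\lambda_j(1+t\langle u_j,e\rangle)$ and sum. This gives
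$$n\ge t\langle x',e\rangle+\sum\lambda_j\langle B'u_j,tu_j+e\rangle=t\,(\langle x',e\rangle+\mathrm{tr}\,B').$$
In particular $\mathrm{tr}\,B'\le n$.

If $|x'|\ge1/4$, take $e=x'/(8n|x'|)$ and use $1/t\le1+|e|^2$. Then $\ln\det B'\le\mathrm{tr}\,B'-n\le-1/(64n)$.

If $|x'|<1/4$, the new constraint gives $|B'a|\le1/2$. So one of the eigenvalues $b_i$ of $B'$ is at most $1/2$, and
$$\ln\det B'\le\sum(\ln b_i-b_i+1)\le\tfrac12-\ln2<-\tfrac1{64}.\qquad\square$$

For the rest of this subsection, assume that $m=n$ or $L\le\sqrt m$. Assume also that $\sigma\le\min\{D^{-2},\psi(1/\sqrt m)\}$, which means
$$\sigma D^2\le1,\qquad\omega(\sigma\sqrt m)\le1/\sqrt m .\tag{3.6}$$
Given $Q,x,B$ as in Lemma 3.4, choose a matrix $A$, a symmetric set $V$ and a set $W$ as follows.

- If $L>\sqrt m$, then $m=n=D$. Take $A=B$, $W=Q$, and $V$ from Lemma 3.4(i).
- If $L\le\sqrt m$, then $D=L\sqrt m$. Take $A=I/L$ and $W=3\mathbb B$. Split the coordinates into $m$ blocks of size at most $\lceil k\rceil$. In each block take a symmetric $\frac12$-net of the unit sphere with $e^{O(k)}$ points. Let $V$ be the union of these nets, divided by $L$.

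In the second case, the convex hull of each net contains the ball of radius $\frac12$ in its block. Hence $\mathbb B\subset2D\,\mathrm{conv}\,V$. In both cases, with $\|u\|=|A^{-1}u|$, we have $|u|\le2\|u\|$ and
$$\|v\|\le1,\ \ |v|\le\frac{\sqrt m}D\ \ (v\in V),\qquad x+A\mathbb B\subset W\subset3\mathbb B,\qquad W-W\subset12D\,\mathrm{conv}\,V.\tag{3.7}$$

Put $K=10^8+5$, $\varphi=F+K-2$ and $\tilde\varphi=\tilde F+K-2$. At every point that is not improving, $\tilde\varphi>10^8$. For $\nu=0,1,\dots$, let
$$\mu_\nu=10^8\,16^\nu,\qquad\xi_\nu=10^{-6}(\nu+1)^{-4},\qquad s_\nu=D\sigma\xi_\nu,\qquad\eta_\nu=\frac{\mu_\nu}{100Ds_\nu}.$$
Note that $\mu_\nu\xi_\nu\ge100$ and $s_\nu\le\xi_\nu$.

**Local ascent.** Start at $y=x$, and stop at once if an improving point is evaluated. A *stage* begins at the current point $y_0$. Its index $\nu$ is determined by $\mu_\nu\le\tilde\varphi(y_0)<\mu_{\nu+1}$. During the stage, put
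$$\Psi(y)=\tilde\varphi(y)-\eta_\nu\|y-y_0\|^2 .$$
While some $v\in V$ satisfies $\Psi(y+s_\nu v)\ge\Psi(y)+\eta_\nu s_\nu^2$, move to $y+s_\nu v$. Begin a new stage if a move gives $\tilde\varphi(y)\ge\mu_{\nu+1}$. When no move is possible, return $a=2\eta_\nu A^{-2}(y-y_0)$.

**Lemma 3.5.** *Local ascent uses at most $|V|\,\mathrm{poly}(n,L)$ calls. If it returns $a$, then*
$$\langle a,z-x\rangle<|Aa|/4\qquad\text{for all }z\in W\text{ with }F(z)\le2-K .$$

*Proof.* Within a stage $\Psi$ increases. So, until the next stage begins, $\tilde\varphi(y)\ge\mu_\nu$ and
$$\|y-y_0\|^2\le\mu_{\nu+1}/\eta_\nu\le1600\,\xi_\nu .$$
The indices of successive stages increase strictly. Hence $\|y-x\|\le\sum_\nu(40\sqrt{\xi_\nu}+\xi_\nu)<1/4$ throughout, and $y\in W$. Since $\tilde\varphi(y)\le\tilde\varphi(x)+L+4$, there are $O(\log2L)$ stages.

The total increase of $\Psi$ in a stage is at most
$$4\sigma+\sup_{r\ge0}(2Lr-\eta_\nu r^2)=4\sigma+L^2/\eta_\nu .$$
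Dividing by $\eta_\nu s_\nu^2$ shows that the stage has at most $4+L^2D^2$ moves. This proves the bound on the number of calls.

Suppose the procedure returns $a$ at the point $y$. Drop the index $\nu$ and fix $g\in\partial\varphi(y)$. For $v\in V$, inequality (2.2) and the stopping rule give
$$s\langle g,v\rangle-s|v|\,\omega(s|v|)-4\sigma\le\tilde\varphi(y+sv)-\tilde\varphi(y)\le s\langle a,v\rangle+2\eta s^2 .$$
Since $s|v|\le\sigma\sqrt m$, (3.6) and (3.7) give $|v|\,\omega(s|v|)\le1/D$. Therefore
$$12D\,\langle g-a,v\rangle\le0.24\mu+48/\xi+12\le0.72\mu+12 .$$
By (3.7), $|\langle g-a,z-y\rangle|\le0.72\mu+12$ for every $z\in W$.

Now let $z\in W$ satisfy $\varphi(z)\le0$. Use (2.2), (3.3), $|z-y|\le6$ and $\varphi(y)\ge\mu-2$ to get
$$0\ge\varphi(z)\ge\mu-2+\langle a,z-y\rangle-(0.72\mu+12)-36>\langle a,z-y\rangle .$$
Finally, $\langle a,y-x\rangle\le|Aa|\,\|y-x\|\le|Aa|/4$. □

### 3.4. The algorithm

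Both versions of the algorithm use function values only.

**Step 0 (Initialization).** Set $\hat x=x^0$.

**Step 1 (Search).** Translate $\hat x$ to the origin. Run one of the following searches, interrupting it when an improving point is found.

*Randomized search.* Put $J=\lceil M^2\rceil$ and $p_0=e^{-4k}/(72L^4)$. Make $\lceil p_0^{-1}\ln(3\Delta+3)\rceil$ independent runs, each starting at $x_1=0$. In each run, for $j=1,\dots,J$:

1. Sample $\tilde Y_j$ from $\pi_{x_j}^{\tilde F}$ within total variation $p_0/J$, and evaluate $\tilde F(\tilde Y_j)$.
2. Let $x_{j+1}$ be the projection onto $\mathbb B$ of $x_j-\eta(x_j-\tilde Y_j)/M^2$.

*Deterministic search.* Start with $Q=2\mathbb B$. Repeat the following $\lfloor64n^2\ln(2L)\rfloor+1$ times:

1. Find the ellipsoid $x+B\mathbb B$ of largest volume in $Q$, and run local ascent.
2. If it returns $a=0$, end the search. Otherwise intersect $Q$ with $\{z:\langle a,z-x\rangle\le|Ba|/4\}$.

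**Step 2 (Serious step or stop).** If an improving point was found, make it the new center and go to Step 1. Otherwise return $\bar x=\hat x$.

## 4. Convergence analysis

We first show that the searches detect any substantial improvement near the center. We then prove that the resulting accuracy is essentially the best possible.

**Lemma 4.1.** *Suppose $|F(0)|\le1$ and $F(z^*)<-K$ for some $z^*\in\mathbb B$. Under the assumptions of Section 3.2, the randomized search finds an improving point with probability at least $1-1/(3\Delta+3)$. Under those of Section 3.3, the deterministic search always finds one.*

*Proof.* Consider one uninterrupted randomized run with exact samples, and write $g_j=\eta(x_j-\tilde Y_j)$. Projection is nonexpansive, so
$$|x_{j+1}-z^*|^2\le|x_j-z^*|^2-2M^{-2}\langle g_j,x_j-z^*\rangle+M^{-4}|g_j|^2 .$$
Taking expectations and summing gives $J^{-1}\sum_j\mathbb E\langle g_j,x_j-z^*\rangle\le1$.

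For the analysis only, choose $j$ uniformly and then draw $Y\sim\pi_{x_j}^F$. Lemma 3.2 gives
$$\mathbb EF(Y)\le F(z^*)+74\le-6,\qquad(\mathbb EF(Y)^2)^{1/2}\le1+L+\sqrt{10}\,L^2\le6L^2 .$$
By the Cauchy–Schwarz inequality, $\mathbb P(F(Y)\le-5)\ge1/(36L^4)$.

Every point with $F\le-5$ is improving, and $\pi_x^{\tilde F}\ge e^{-4k}\pi_x^F$ for every $x$. So a run with exact samples succeeds with probability at least $2p_0$. Approximate sampling costs at most $p_0$. Independent repetition gives the first claim.

For the deterministic search, put $Z=z^*+L^{-1}\mathbb B\subset2\mathbb B$. On $z^*+2L^{-1}\mathbb B\subset3\mathbb B$ we have $F\le2-K$. Suppose no improving point is found. We show by induction that $Z\subset Q$.

Lemma 3.5, applied to $z^*$, excludes $a=0$. If $L>\sqrt m$, it says directly that the cut keeps $Z$. If $L\le\sqrt m$, apply it to $z+a/(L|a|)$ for $z\in Z$. This gives $\langle a,z-x\rangle<0$, so the cut again keeps $Z$.

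By Lemma 3.4(ii), every ellipsoid in the final $Q$ has volume less than $(2L)^{-n}\mathrm{vol}(2\mathbb B)=\mathrm{vol}\,Z$. This is a contradiction. □

**Theorem 4.1 (Upper bounds).** *There is an absolute constant $C$ with the following property. Assume (A1), (A2) and (3.1). Let $1\le m\le n$ be an integer, let $\gamma>0$, and put $R=\omega^{-1}(\gamma)$. A $(C\gamma,R)$-solution can be found with*
$$e^{Cn/m}\,\mathrm{poly}\big(n,\ L/\gamma,\ \Delta/\psi(\gamma)\big)$$
*oracle calls in each of the following cases:*

*(i) by a randomized algorithm, with probability at least $2/3$, if $\gamma\ge\Gamma_m^{\rm ran}$;*

*(ii) by a deterministic algorithm, if $\gamma\ge\Gamma_m^{\rm det}$ and either $m=n$ or $L\le\gamma\sqrt m$;*

*(iii) by a deterministic algorithm, if $\gamma\ge\theta$.*

*In (i) and (ii) only function values are used, and the solution also satisfies*
$$H(y,\bar x)\ge-K\gamma R\qquad\text{whenever }|y-\bar x|\le R.\tag{4.1}$$

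*Proof.* If $\gamma\ge L$, return $x^0$. Otherwise pass to the units $(\gamma,R)$, in which $\omega(1)=\psi(1)=1\le L$.

In case (i) the hypothesis becomes $\sigma D\le1$, and in case (ii) it gives (3.6). In both cases $\sigma\le1$, so an improving point has $F\le-1$. Each serious step therefore preserves feasibility and lowers every objective by at least $1$. There are at most $\Delta+1$ searches.

By Lemma 4.1, inequality (4.1) holds at termination, with probability at least $2/3$ in case (i). Lemma 3.1 with slope $2K$ and radius $1$ then provides the point $y$ of Definition 3.1. If $c$ is active in $H(\cdot,\bar x)$ at $y$, then $c(y)\ge-K$, as the definition requires.

For (iii) we use a standard shortest-vector iteration; compare [28]. Now $\theta\le1$. Put $r_1=1/(2L)$ and $r=r_1/L$. At a feasible center $\hat x$, let $\mathcal A$ contain all the objectives, and also $c$ if $\tilde c(\hat x)>-\sigma-1/2$. On $\hat x+r_1\mathbb B$, we have $c\le0$ if $c\notin\mathcal A$, and $c>-2\sigma-1$ if $c\in\mathcal A$.

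Start with $p=\tilde g_{f_1}(\hat x)$. While $|p|>4$, put $u=p/|p|$ and call the oracle at $y=\hat x-ru$. There are two possibilities.

- Every $f\in\mathcal A$ has $\langle\tilde g_f(y),u\rangle\ge3$. Then (2.2) gives $f(y)\le f(\hat x)-r$ for all $f\in\mathcal A$, and we restart at the feasible center $y$. This happens at most $2L^2\Delta$ times.
- Some $\tilde g=\tilde g_f(y)$ with $f\in\mathcal A$ has $\langle\tilde g,u\rangle<3$. Replace $p$ by the shortest vector in the segment $[p,\tilde g]$. Since $\langle p-\tilde g,p\rangle\ge|p|$ and $|p-\tilde g|\le4L$, this multiplies $|p|^2$ by at most $1-1/(16L^2)$.

After $\mathrm{poly}(L,\Delta)$ calls we reach $|p|\le4$. The vector $p$ is a convex combination of vectors $\tilde g_f(y)$ with $f\in\mathcal A$ and $|y-\hat x|\le r$. For each of them and for $|z-\hat x|=r_1$, (2.2) gives
$$f(z)-f(\hat x)\ge\langle\tilde g_f(y),z-\hat x\rangle-\theta r_1-2Lr-(r_1+r)\ge\langle\tilde g_f(y),z-\hat x\rangle-5r_1 .$$
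Averaging yields $\max_{f\in\mathcal A}(f(z)-f(\hat x))\ge-9r_1$. By Lemma 3.1, $\hat x$ is a $(10,1)$-solution. □

**Theorem 4.2 (Lower bounds).** *Let $C_1=10^4$. Let $\omega$ be any modulus, $h\ge1$, and $2500\le m\le n$. Suppose*
$$C_1\gamma\le\min\{\theta,L\},\qquad\Delta\ge\psi(C_1\gamma),\qquad\delta\le\Delta/(C_1\gamma).$$
*Consider an algorithm that makes at most $N$ oracle calls.*

*(i) If $C_1\gamma\le\Gamma_m^{\rm ran}$, there is an instance satisfying (A1), (A2) and (3.1) on which it returns a $(\gamma,\delta)$-solution with probability at most $2(N+1)e^{-n/(2m)}$.*

*(ii) If the algorithm is deterministic, $C_1\gamma\le\Gamma_m^{\rm det}$ and $N+2<e^{n/(4m)}$, there is such an instance on which it fails.*

*Proof.* The oracle will show a convex function with minimizer $x^0=0$. The true function will descend along a hidden channel and have no nearly stationary point close to the output.

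*Parameters.* Pass to the units $(\gamma,\omega^{-1}(100\gamma))$. Then $\gamma=1$, $\omega(r)\ge100\min\{r,1\}$, and $\psi(C_1)\ge10^6$ by (2.3). Thus $L,\theta\ge10^4$, $\Delta\ge10^6$ and $\delta\le10^{-4}\Delta$. Put
$$\kappa=1/\sqrt m,\qquad\ell=\min\{L/2,\ 1/\kappa\},\qquad\beta=\ell^2/240,\qquad D=D_m(1).$$
We have $\kappa\le1/50$, $\ell\ge50$, $\kappa\ell\le1$ and $\kappa/\ell\le2/D$. By (3.2),
$$\text{in (i): }\ \sigma\ge10^6/D;\qquad\text{in (ii): }\ \sigma\ge\min\{10^6/D^2,\ \psi(C_1\kappa)\}.\tag{4.2}$$

*The reference function.* Let
$$a_p(x)=\langle p,x\rangle-\frac{|p|^2}{2\beta},\qquad f_0=\max_{|p|\le\ell}a_p,\qquad E_p=f_0-a_p .$$
The maximum is attained at $p=\nabla f_0(x)$, which is the projection of $\beta x$ onto $\ell\mathbb B$. Strong concavity in $p$ gives
$$|p-\nabla f_0(x)|^2\le2\beta E_p(x)\qquad(|p|\le\ell).\tag{4.3}$$
Suppose $p=\beta v$ and $|p|\le\ell/2$. Compare $a_p$ with $a_{p+p'}$, where $p'$ has length $24\kappa$ and points along $x-v$. This gives
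$$12\kappa|x-v|\le\tfrac12E_p(x)+144\kappa^2/\beta .\tag{4.4}$$

All objectives will be equal. The constraint is the constant $-\delta-2\sigma-1$, reported exactly, so $G(y)$ is always empty. The *reference run* is the run in which every objective is reported as $(f_0,\nabla f_0)$.

*The hard functions.* For a unit vector $w$, let $\mathcal C=\{x:|\langle w,x\rangle|\le\kappa|x|\}$. We define a set $X\subset\mathcal C$ as follows.

- In case (i), $X=\mathcal C$, and $w$ will be chosen at the end.
- In case (ii), $X$ consists of $0$, the queries of the reference run, and its output. By (T4) and $(N+2)^2e^{-n/(2m)}<1$, we can choose $w$ with $x-v\in\mathcal C$ for all $x,v\in X$.

Let $\chi(r)=\int_0^r\min\{\omega(t)/6,1\}\,dt$. The *outer pieces* are the functions $a_p$ with $p\in\mathcal C$ and $\ell/2\le|p|\le\ell$. The *inner pieces* are indexed by $v\in X$ with $|\beta v|\le\ell/2$. With $p=\beta v$, they are
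$$\text{(i)}\ \ a_p(x)-12\langle w,x\rangle,\qquad\qquad\text{(ii)}\ \ a_p(x)-12\langle w,x-v\rangle-\chi(|x-v|).$$
Let $q(t)=\int_0^t\min\{\max\{s,0\},1\}\,ds$, and define
$$b(x)=12\,q\big(\langle w,x\rangle-\kappa\sqrt{1+|x|^2}\big),\qquad f=\max\{\text{all pieces}\}-b .$$
The objectives are $f_1=\dots=f_h=\max\{f,-\Delta/2\}$.

*Verification of (A1).* The gradient $\nabla b$ is bounded by $13$ and is $13$-Lipschitz. Its modulus of continuity is therefore at most $\omega/2$.

The function $\chi'$ is concave and nondecreasing, and it vanishes at $0$. For $|x|\ge|y|>0$ and $r=|x-y|$, it follows that
$$\Big|\chi'(|x|)\frac x{|x|}-\chi'(|y|)\frac y{|y|}\Big|\le\chi'(r)+2\chi'(|x|)\min\Big\{1,\frac r{|x|}\Big\}\le3\chi'(r)\le\frac{\omega(r)}2 .$$
So each piece minus $b$ is $C^1$. Its gradient has modulus $\omega$ and norm at most $\ell+26\le L$. Hence (A1) holds.

*The reference answers are admissible on $X$.* Put $e_0=12\kappa\ell/\beta=2880\kappa/\ell$, so that $e_0\le\min\{2,5760/D\}$. Let $x\in X$. The function $b$ vanishes near $x$.

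The piece with $p=\nabla f_0(x)$ shows that $f(x)\ge f_0(x)-e_0/2$ in case (i), and that $f(x)\ge f_0(x)$ in case (ii).

For the reverse estimates, we bound the linear term of an inner piece. In case (i) it is at most $12\kappa|x|\le12\kappa|x-v|+e_0/2$. In case (ii) it is at most $12\kappa|x-v|$. By (4.4) and $144\kappa^2/\beta\le e_0/2$, every inner piece is therefore at most
$$f_0(x)-\tfrac12E_p(x)+e_0 .$$
It follows that $|f(x)-f_0(x)|\le e_0$, and that every active piece has $E_p(x)\le3e_0$. By (4.3), the gradient of an active piece is within $\sqrt{6\beta e_0}+13\le22\le\theta$ of $\nabla f_0(x)$.

In case (i), $e_0\le\sigma$ by (4.2). In case (ii), (4.4) and the term involving $\chi$ give the sharper bound
$$0\le f(x)-f_0(x)\le\min\Big\{\frac{144\kappa^2}\beta,\ \sup_{r\ge0}\big(12\kappa r-\chi(r)\big)\Big\}\le\min\Big\{\frac{10^6}{D^2},\ \psi(72\kappa)\Big\}\le\sigma .$$
Here we used that $\chi'(r)\ge12\kappa$ for $r\ge\omega^{-1}(72\kappa)$.

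The truncation at $-\Delta/2$ is inactive near $X$, and $f(0)\le2$ gives (A2). We may thus let the oracle return $(f_0,\nabla f_0)$ on $X$ and exact information elsewhere.

*Every subgradient of $f$ has norm greater than $2$.* Write $y=tw+y_\perp$ with $y_\perp\perp w$. Choose the test vector
$$d=-w+\frac{10}\ell\frac{y_\perp}{|y_\perp|}\quad\text{if }y_\perp\ne0,\qquad d=-w\quad\text{if }y_\perp=0 .$$
Then $|d|\le1.02$. With $q'$ evaluated at the argument that defines $b(y)$,
$$\langle-\nabla b(y),d\rangle\ge12\,q'\,(1-\kappa|d|)\ge0 .$$
The gradient of any inner piece has inner product at least $12-\frac12-5-|d|>3$ with $d$. For the outer pieces there are three cases.

- If $y_\perp\ne0$, the outer family is invariant under orthogonal maps that fix $w$. So an active $p$ has $p_\perp$ pointing along $y_\perp$. Since $|p_\perp|\ge0.49\ell$, we get $\langle p,d\rangle\ge4.9-1>3$.
- If $y_\perp=0$ and $t\ge2$, then $q'=1$. Hence $\langle p-\nabla b(y),d\rangle\ge12(1-\kappa)-1>3$.
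- If $y_\perp=0$ and $t<2$, every outer piece is at most $|t|-30$. The inner piece with $v=0$ is at least $-12t-|t|>|t|-30$. So no outer piece is active.

Thus $\langle g,d\rangle\ge3$, and hence $|g|>2$, for all $g\in\partial f(y)$.

*No point of $\mathcal C$ is a solution.* Let $\bar x\in\mathcal C$ and $|y-\bar x|\le\delta$. Then $t\le2\kappa|\bar x_\perp|+\delta\le2\kappa|y_\perp|+2\delta$. An outer piece with $p\perp w$ and $|p|=\ell$ gives
$$f(y)\ge\ell|y_\perp|-120-12\max\{t,0\}\ge-120-24\delta>-\Delta/2 .$$
The objectives therefore coincide with $f$ near $y$. By the previous step, $\bar x$ is not a $(1,\delta)$-solution.

*Conclusion.* In case (ii), the actual run equals the reference run, and its output lies in $\mathcal C$.

In case (i), draw $w$ uniformly and independently of the algorithm's random choices. By (T4), all queries and the output of the reference run lie in $\mathcal C$, except with probability at most $2(N+1)e^{-n/(2m)}$. When they do, the actual run equals the reference run and fails. Averaging over $w$ gives one vector $w$ for which the claimed bound holds. □

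For randomized methods, the two theorems match for every $2500\le m\le n$, up to absolute constants in the residual and in the exponent $n/m$, and up to the polynomial factor. We now specialize to polynomial budgets.

**Corollary 4.1.** *Consider either randomized or deterministic algorithms, and let $\Gamma_n$ be the corresponding threshold in (3.2). Put $\gamma_*=\min\{\theta,L,\Gamma_n\}$ and $\delta=\omega^{-1}(\gamma_*)$. Suppose that $\Delta\ge\psi(\gamma_*)$, and that $L/\gamma_*$ and $\Delta/\psi(\gamma_*)$ are bounded by a polynomial in $n$.*

*Then a $(C\gamma_*,\delta)$-solution can be found with polynomially many calls. For every $p$ there is a constant $C_p$ such that, for large $n$, no algorithm with $n^p$ calls finds a $(\gamma_*/(C_p\ln n),\delta)$-solution on every instance with probability at least $2/3$.*

*Proof.* The first statement is Theorem 4.1 with $m=n$. For the second, $D_n\le(n/m)D_m$ and (2.3) give $\Gamma_n\le(n/m)\Gamma_m$ for both thresholds. Apply Theorem 4.2 with $m=\lfloor n/(4(p+1)\ln n)\rfloor$ and $\gamma=m\gamma_*/(C_1n)$. □

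For $\omega(r)=\rho r^\alpha$, solving the equations that define (3.2) gives $\gamma_0=(\rho\sigma^\alpha)^{1/(1+\alpha)}$ and
$$\frac{\Gamma_n^{\rm ran}}{\gamma_0}=\min\Big\{n^{\frac\alpha{1+\alpha}},\ \Big(\frac{\sqrt nL}{\gamma_0}\Big)^{\frac\alpha{1+2\alpha}}\Big\},\qquad\frac{\Gamma_n^{\rm det}}{\gamma_0}=\max\Big\{\sqrt n,\ \min\Big\{n^{\frac{2\alpha}{1+\alpha}},\ \Big(\frac{\sqrt nL}{\gamma_0}\Big)^{\frac{2\alpha}{1+3\alpha}}\Big\}\Big\}.$$
When $L\ge n^{3/2}\gamma_0$, these formulas give the table in the introduction. Slower moduli separate the two kinds of method much further.

**Corollary 4.2.** *Let $\omega(r)=1/\ln(1/r)$ for $0<r\le e^{-2}$, extended by its tangent line. Fix $\gamma>0$, $\theta,L\ge C_1\gamma$, $\Delta\ge\psi(C_1\gamma)$ and $\delta=\omega^{-1}(\gamma)$. There is $b>0$, independent of $n$, such that the following hold for large $n$.*

*(i) If $\sigma\le b/\sqrt n$, a randomized algorithm finds a $(\gamma,\delta)$-solution with probability at least $2/3$ using polynomially many calls.*

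*(ii) If $\sigma\ge\exp(-bn^{1/3})$, every deterministic algorithm needs at least $\exp(bn^{1/3})$ calls in the worst case.*

*Proof.* For (i), apply Theorem 4.1(i) with $m=n$ and with $\gamma/C$ in place of $\gamma$. For (ii), take $m=\lceil n^{2/3}\rceil$. Since $\psi(t)=te^{-1/t}$ for small $t$, we have $\psi(C_1\gamma/\sqrt m)\le\sigma$ when $b$ is small. Hence $C_1\gamma\le\sqrt m\,\gamma_0\le\Gamma_m^{\rm det}$, and Theorem 4.2(ii) applies. □

**Remark.** In [1, 3] the error bounds are unknown, and the errors may change from one iteration to the next. Theorem 4.2 applies in that setting as well. In particular, under its hypotheses with $\Gamma_m^{\rm det}\ge\theta$, no deterministic bundle method making fewer than $e^{n/(4m)}-2$ calls can guarantee a residual of $\theta/C_1$. Theorem 4.1 does use known bounds, and its randomized part uses that the errors are fixed functions of the query point.

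## 5. Conclusions

For constrained multiobjective problems with a known lower-$C^1$ modulus and polynomially bounded parameters, the best residual attainable with polynomially many inexact oracle calls is $\min\{\theta,L,\Gamma_n\}$, up to a factor $O(\log n)$. The threshold $\Gamma_n$ is explicit and does not depend on the number of objectives. It identifies when the residual of order $\theta$ sought by inexact bundle methods is essentially optimal, and when accurate values allow more. It also shows that nonconvexity at fine scales can force deterministic methods to use far more accurate values than randomized ones.

The algorithms establish what is attainable in terms of oracle calls, and their constants and polynomial degrees are too large for direct use. Two questions remain open here. One is the exact deterministic trade-off when $m<n$ and $L>\gamma\sqrt m$. The other is the randomized threshold when the errors may adapt to the run.

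## References

1. J.-T. Li, A redistributed cutting plane bundle-type algorithm for multiobjective nonsmooth optimization, *AIMS Math.*, **7** (2022), 12827–12841.
2. W. Hare, C. Sagastizábal, A redistributed proximal bundle method for nonconvex optimization, *SIAM J. Optim.*, **20** (2010), 2442–2473.
3. W. Hare, C. Sagastizábal, M. Solodov, A proximal bundle method for nonsmooth nonconvex functions with inexact information, *Comput. Optim. Appl.*, **63** (2016), 1–28.
4. D. Noll, Bundle method for non-convex minimization with inexact subgradients and function values, In: *Computational and analytical mathematics*, Springer, 2013.
5. M. M. Mäkelä, N. Karmitsa, O. Wilppu, Proximal bundle method for nonsmooth and nonconvex multiobjective optimization, In: *Mathematical modeling and optimization of complex structures*, Springer, 2016.
6. J. Bolte, T. Le, E. Moulines, E. Pauwels, Inexact subgradient methods for semialgebraic functions, arXiv:2404.19517.
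7. A. S. Berahas, F. E. Curtis, L. Zebiane, Gradient sampling for noisy nonsmooth nonconvex optimization, arXiv:2604.00278.
8. A. Belloni, T. Liang, H. Narayanan, A. Rakhlin, Escaping the local minima via simulated annealing: Optimization of approximately convex functions, *COLT*, 2015.
9. Y. Singer, J. Vondrák, Information-theoretic lower bounds for convex optimization with erroneous oracles, *NIPS*, 2015.
10. A. Risteski, Y. Li, Algorithms and matching lower bounds for approximately-convex optimization, *NIPS*, 2016.
11. D. Pasechnyuk-Vilensky, I. Pavlov, M. Takáč, A. Gasnikov, Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization, arXiv:2306.16371.
12. J. Li, S. Pan, Optimal oracle complexity for weakly convex optimization, arXiv:2608.03246.
13. G. Kornowski, O. Shamir, Oracle complexity in nonsmooth nonconvex optimization, *J. Mach. Learn. Res.*, **23** (2022).
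14. G. Kornowski, The exponential price of determinism in nonsmooth nonconvex optimization, arXiv:2609.23837.
15. Y. Ding, Y. Yuan, Exponential deterministic query complexity of Goldstein stationarity, arXiv:2609.38082.
16. Y. T. Lee, R. Shen, K. Tian, Structured logconcave sampling with a restricted Gaussian oracle, *COLT*, 2021.
17. P. Chaudhari et al., Entropy-SGD: Biasing gradient descent into wide valleys, *ICLR*, 2017.
18. D. Applegate, R. Kannan, Sampling and integration of near log-concave functions, *STOC*, 1991.
19. A. S. Nemirovski, D. B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, 1983.
20. V. Yu. Protasov, Algorithms for approximate calculation of the minimum of a convex function from its values, *Math. Notes*, **59** (1996), 69–74.
21. S. P. Tarasov, L. G. Khachiyan, I. I. Erlikh, The method of inscribed ellipsoids, *Soviet Math. Dokl.*, **37** (1988), 226–230.
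22. Y. T. Lee, A. Sidford, S. S. Vempala, Efficient convex optimization with membership oracles, *COLT*, 2018.
23. A. Daniilidis, P. Georgiev, Approximate convexity and submonotonicity, *J. Math. Anal. Appl.*, **291** (2004), 292–301.
24. A. Daniilidis, J. Malick, Filling the gap between lower-$C^1$ and lower-$C^2$ functions, *J. Convex Anal.*, **12** (2005), 315–329.
25. K. Ball, An elementary introduction to modern convex geometry, In: *Flavors of geometry*, Cambridge University Press, 1997.
26. S. G. Bobkov, M. Ledoux, From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities, *Geom. Funct. Anal.*, **10** (2000), 1028–1052.
27. L. Lovász, M. Simonovits, Random walks in a convex body and an improved volume algorithm, *Random Struct. Algor.*, **4** (1993), 359–412.
28. B. Gebken, S. Peitz, An efficient descent method for locally Lipschitz multiobjective optimization problems, *J. Optim. Theory Appl.*, **188** (2021), 696–723.
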